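# SPONTANEOUS SYNCHRONIZATION AND THE TRAFFIC CAPACITY OF A WDM EPON WITH TUNABLE TRANSMITTERS UNDER RANDOM POLLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When the users of a WDM EPON can transmit on all wavelengths at once, stability depends on the traffic only through the loads. With one tunable transmitter per user, the network is a multi-server polling system with both server limits and grant limits, for which a mean field capacity formula has been proposed. We study this system under random polling, with constant switch overhead and no reporting delay. We prove that the mean field formula is false in general, even for Poisson arrivals in arbitrarily large networks. When almost all users send light streams of short packets, the wavelengths synchronize from any initial position. The capacity of a heavy user then obeys a different explicit formula, which can exceed the prediction or approach half of it. We also prove that the mean field formula is asymptotically exact for finitely many classes of independent mixing sources with large bursts. Hence no condition on the loads alone characterizes stability, even in the large system limit.

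## 1. INTRODUCTION

In a WDM Ethernet passive optical network (EPON), optical network units (ONUs) share several upstream wavelengths. Each wavelength visits the ONUs in turn. A visit carries a grant of bounded size and costs a fixed overhead. Delays stay small until some queue saturates, so the main question for dimensioning is which loads can be carried.

Antunes, Fricker, Robert and Roberts [1] answered this question for general traffic when an ONU can use all wavelengths simultaneously. A cheaper ONU has one tunable transmitter and uses one wavelength at a time. They left the capacity of such a network open. In [2] they derived a formula for large networks from a *mean field assumption*: the vacations between visits to an ONU are independent, with the same law for all ONUs. The formula again involves only the loads, and it agrees closely with their simulations.

The assumption is most plausible under random polling, where each wavelength chooses its next ONU uniformly among those that are free. We show that it can fail there. A wavelength that arrives just after many others tends to find an ONU that has just been emptied. It receives a shorter grant and catches up. If packets are short compared with the overhead, and all but a small fraction of the ONUs are lightly loaded, this effect gathers almost all wavelengths into one platoon. An ONU whose visit ends between two passages of the platoon must wait for the next. Theorem 1 proves this and computes the resulting capacity.

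Theorem 2 identifies a regime where the mean field formula is right. It covers finitely many classes of independent, stationary, mixing sources, at any load, when work arrives in bursts much larger than the grants.

Together, the theorems show that a capacity formula valid for general traffic does not exist. Two large networks can have the same parameters and the same loads, with one stable and the other unstable. What survives for general traffic is a guarantee within a factor of two, and Theorem 1 shows that this factor cannot be improved.

All results concern the random polling model of [2], in which a grant reflects the current backlog. Stability means that backlogs grow sublinearly.

Related work. Multi-server polling is treated by Fricker and Jaibi [10] without server limits, and by Down [8] with server limits but unlimited service. The combination of both limits is posed as an open problem in [3]. Brandt and Brandt [6] give bounds for a processor sharing analogue. In [2] the mean field property is proved for a Markovian model without overhead. Bordenave, McDonald and Proutiere [5] proved asymptotic exactness of a mean field stability region for Aloha. Chernova, Foss and Kim [7] found a two-queue adaptive polling system whose stability depends on the service time distribution.

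The catching-up mechanism is that of bus bunching [14]. Morris and Wang [13] observed coalescence of servers that follow a common cyclic route. Here there is no common route. Rybko, Shlosman and Vladimirov [15] constructed oscillating states in large multiclass networks, by a different mechanism. Our comparison of entry and exit costs follows the idea of Freidlin and Wentzell [9]. The time reversal in Section 4 is a quantitative form of the reversibility behind insensitivity results [11].

Section 2 sets out the model. Sections 3 and 4 treat smooth and bursty traffic. Section 5 draws the consequences for general traffic.

## 2. POLLING MODEL

2.1. **Random polling.** There are $N$ ONUs and $L<N$ wavelengths. The switch overhead is the unit of time. ONU $i$ receives work at long run rate $\rho_i$, and $\rho=\sum_i\rho_i$. Its backlog of work not yet granted is $W_i(t)$.

A visit starting at $t$ receives the grant $\min(W_i(t),d_i)$. It occupies the wavelength and the transmitter for one unit plus the grant. When it ends, the ONU joins the *pool* of unattended ONUs, which then has $K=N-L+1$ members. The wavelength immediately chooses one of them uniformly. Simultaneous ends are handled one at a time, in order of wavelength index.

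Put $\tau=1+\max_i d_i$. Initially the queues are empty, and the wavelengths attend distinct ONUs with arbitrary residual times in $[0,\tau]$. A wavelength makes at most one choice in any interval $[t,t+1)$. The time $s_\nu$ of the $\nu$th choice satisfies $s_{\nu+L}\le s_\nu+\tau$.

We view the pool as $K$ slots. The chosen slots are i.i.d. uniform and independent of the traffic, and a vacated slot is filled by the next ONU released. The number of choices needed to select a given pool member thus has the law of $D$, where
$$\mathbb P(D>k)=q^k,\qquad q=1-1/K .$$

The network is *stable* if $W_i(t)/t\to0$ almost surely for all $i$. It is *unstable* if $\liminf_t\sum_iW_i(t)/t>0$ almost surely.

2.2. **The mean field formula.** The condition proposed in [2, Proposition 5 and Corollary 1] is $\rho<L$ and
$$\rho_i<\frac{d_i}{1+d_i+(N-L)/(L-\rho)}\qquad\text{for all }i.\tag{1}$$
We let $N\to\infty$ with $L/N\to\ell\in(0,1)$, and put $\kappa=\ell/(1-\ell)=\lim L/K$. Unless indicated otherwise, $c$ and $C$ are positive constants depending only on $\ell$ and the grant limits.

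2.3. **Long run averages.** The *upper rate* $\langle X\rangle$ of a real sequence is the infimum of the numbers $r$ such that
$$\max_{k_1\le k_2\le n}\ \sum_{k_1\le k<k_2}(X_k-r)=o(n).$$
The upper rate of a sequence of events is that of their indicators. It is monotone and subadditive. It is unchanged by adding a sequence whose partial sums are $o(n)$.

In particular, the upper rate of an integrable stationary ergodic sequence is its mean. By the martingale strong law, bounded adapted variables may be replaced by their conditional means. All statements about upper rates hold almost surely.

Cut time into windows of length $T$, and let $G_i(k)$ be the work granted to ONU $i$ in window $k$. The ONU is *full* in a window if it starts it with $W_i\ge T+d_i$. All its grants in that window then equal $d_i$.

**Lemma 1.** *If $\langle(r-G_i/T)^+\mathbf 1_{\{i\text{ full}\}}\rangle<r-\rho_i$ for some $r$, then $W_i(t)=o(t)$.*

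*Proof.* Consider the last window before window $n$ in which $i$ is not full. Since its start, arrivals have exceeded grants by at most $o(n)$. □

## 3. CAPACITY WITH SMOOTH TRAFFIC

3.1. **Synchronization.** In this section all ONUs have the same grant limit $d$, which is not an integer. *Light* ONUs receive packets of length $\sigma$ according to independent Poisson processes of rate $\lambda>0$. At most $\alpha N$ ONUs are *heavy*. They receive packets of length $d$ according to any processes that have long run rates and are independent of the light traffic.

The *phase* $x_l\in\mathbb R/\mathbb Z$ of wavelength $l$ is the time of its next choice, modulo 1. A grant advances the phase by its length. Define
$$r_{\rm syn}=\frac{d}{\lceil 1+d\rceil+1/(e^{\kappa}-1)},\qquad r_{\rm mf}=\frac d{1+d+1/\kappa}.$$
For small $\lambda\sigma$ and $\alpha$, condition (1) predicts that a heavy ONU has capacity close to $r_{\rm mf}$.

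**Theorem 1.** *Fix $\ell\in(0,1)$, a non-integer $d>0$ and $\varepsilon>0$. Choose successively $\sigma$, $\lambda$ and $\alpha$ small enough. Then the following hold for all large $N$ and all initial positions of the wavelengths.*

*(i) Almost surely, for a long run fraction at least $1-\varepsilon$ of the time, all but $\varepsilon L$ phases lie in one arc of length $\varepsilon$.*

*(ii) The network is stable if $\rho_i<r_{\rm syn}-\varepsilon$ for every heavy ONU. It is unstable if $\rho_i>r_{\rm syn}+\varepsilon$ for some heavy ONU.*

The parameters $\sigma,\lambda,\alpha$ do not depend on $N$. The proof first reduces the phases to a system of particles making jumps of size $\sigma$. Two Lyapunov functions then show that forming a platoon has exponential cost at most $C\sigma^{-3/4}L$, whereas breaking it has cost at least of order $L/\sigma$.

3.2. **The light backlog.** Assume $\sigma\le\min(d,1)/2$. Let $Z=\sum_{i\text{ light}}Z_i$, where $Z_i=\lceil W_i/\sigma\rceil$. Cut time into *frames* of length $\tau'=\lceil2\tau\rceil+1$ and *blocks* of length $m$, a multiple of $\tau'$.

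**Lemma 2.** *Fix $\zeta,M>0$. For $\lambda$ small, any fixed $m$ and $N$ large, the light backlogs are $o(t)$, and:*

*(a) if a block starts with $Z\le\zeta L$, then $Z$ exceeds $3\zeta L$ during it with conditional probability at most $e^{-ML}$;*

*(b) the blocks starting with $Z>\zeta L$ have upper rate at most $e^{-ML}$.*

*Proof.* Let $\chi_i$ indicate that $i$ is chosen in a given frame, and let $P_i$ count its arrivals there. At the end of the frame, $Z_i'\le(Z_i-\chi_i)^++P_i$.

If no member of a set $I$ is chosen in the frame, they are all in the pool for the $L$ choices that follow its first $\tau$ time units. Given the past and the arrivals, this has probability at most $p^{|I|}$, where $p=e^{-L/K}$.

Let $f_i\ge0$ be increasing functions. Write $f_i((Z_i-\chi_i)^++P_i)=a_i+b_i\mathbf 1_{\{\chi_i=0\}}$ with $a_i,b_i\ge0$, and expand the product over $i$. This bounds $\mathbb E\prod_if_i(Z_i')$ by the value obtained for independent $\chi_i$ with $\mathbb P(\chi_i=0)=p$. That value is again a product of increasing functions, so the comparison can be iterated.

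In the independent system, for $\gamma\ge1$ and $\lambda\le\lambda_0(\gamma)$,
$$\mathbb Ee^{\gamma Z_i'}\le e^{\lambda\tau'(e^\gamma-1)}\big((p+(1-p)e^{-\gamma})e^{\gamma Z_i}+1\big)\le\beta e^{\gamma Z_i}+2,$$
where $\beta<1$ depends only on $\kappa$. Hence, for the history $\mathcal F_t$ at a frame boundary,
$$\mathbb E\big[e^{\gamma Z(t+j\tau')}\mid\mathcal F_t\big]\le C^N\big(1+\beta^je^{\gamma Z(t)}\big).\tag{2}$$
Take $\gamma$ large. Part (a) follows from Markov's inequality at the frame boundaries and a Poisson tail bound within frames.

Put $Y_k=e^{\gamma Z(km)}$. By (2) with $2\gamma$, this sequence is bounded in $L^2$. Thus $Y_k=o(k)$, and the light backlogs are $o(t)$. For some $j=j(N)$, (2) gives $\mathbb E[Y_{k+j}\mid\mathcal F_{km}]\le C^N+Y_k/2$. Sum over an interval and apply the martingale strong law on each residue class modulo $j$. This gives $\langle Y\rangle\le2C^N$, which implies (b). □

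3.3. **Motion of the phases.** Given phases $x$, list the points of the sets $x_l+\mathbb Z$ in increasing order as $(t_j)_{j\in\mathbb Z}$, breaking ties by wavelength index. This is the schedule that zero grants would produce, and $t_{j+L}=t_j+1$. Put
$$\mu_j=1+\mathbb E(t_j-t_{j-D+1}).$$
This sequence has period $L$, so it assigns a number $\mu_l\in[1,C]$ to each wavelength. Since $\sum_{j=1}^L(t_j-t_{j-k})=k$, we have $\sum_l\mu_l=N$.

The next lemma says that phase $l$ jumps by $\sigma$ at rate $\lambda\mu_l$, with exponential accuracy. A wavelength *moves* in a block if it receives a positive grant there.

**Lemma 3.** *Fix $\sigma$, $M\ge1$ and $\delta\in(0,1)$. There are $\theta_0\in(0,1/4)$ and $\zeta>0$ such that the following holds for $\lambda$ small, then $\alpha$ small and $N$ large. Choose $m$ with $\theta=\lambda m\in[\theta_0,2\theta_0]$. Condition on the heavy traffic and on the history before a block that starts with $Z\le\zeta L$. Let $x,x'$ be the phases at the two ends of the block, and $n$ the number of wavelengths that move.*

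*Then $\mathbb P(n>\delta L)\le e^{-L}$. Moreover, if $|F_l|\le M$, $F_l(x_l)=0$ and $0\le\omega\le M$, then*
$$\Big|\log\mathbb E\exp\Big(\sum_lF_l(x_l')+\frac{\omega n^2}L\Big)-\theta\sum_l\mu_l\big(e^{F_l(x_l+\sigma)}-1\big)\Big|\le\delta\theta L.\tag{3}$$

*Proof.* Each visit to a light ONU *scans* the interval since the start of its previous visit, or since the start of the block if that is later. Let $h$ be the length of this interval and $\xi$ the number of packets that arrived in it. Let $H_l$ be the total length scanned by wavelength $l$. Then $\sum_lH_l\le Nm$.

Given the earlier scans and the choices up to the current one, the newly scanned arrivals are Poisson. Concatenate the intervals scanned by $l$, and let $\Pi_l(v)$ count the packets in the first $v$ units. For bounded functions $f_l$ with $f_l(0)=0$, the exponential martingale, applied visit by visit, gives
$$\mathbb E\exp\Big(\sum_lf_l(\Pi_l(H_l))-I\Big)=1,\qquad I=\lambda\sum_l\int_0^{H_l}\big(e^{f_l(\Pi_l(v)+1)-f_l(\Pi_l(v))}-1\big)dv.\tag{4}$$

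We use $|f_l|\le2M$, so all exponents in (3) and (4) are bounded by $C(M)L$. Call an event *negligible* if its probability is at most $e^{-M'L}$, where $M'$ is large compared with $C(M)$. Choose $\eta$ small in terms of $M$ and $\delta$. Then choose $\theta_0,\zeta,\lambda,\alpha$ small, in this order. We establish three estimates outside negligible events.

*First, $\sum\xi\le\eta L/2$.* The number of light arrivals in the block is Poisson with mean at most $\theta N$, and $\theta_0$ is small.

*Second, at most $\eta\theta L$ visits are exceptional.* A visit is exceptional if its ONU is heavy or its grant differs from $\sigma\xi$. Heavy ONUs receive at most $\alpha Nm$ visits.

For a light ONU, let $R$ be the backlog left by its previous grant, or present at the start of the block. A visit with $\xi\le1$ and $R=0$ is not exceptional. A visit with $\xi\le1$ and $R>0$ decreases $\lceil R/\sigma\rceil$. Any visit increases this quantity by at most $\xi$. So there are at most $\zeta L+2\sum\xi\mathbf 1_{\{\xi\ge2\}}$ exceptional light visits.

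The last sum is at most twice the number of packets that arrive at a nonempty light queue. Their intensity is at most $3\lambda\zeta L$ until $Z$ exceeds $3\zeta L$. Lemma 2(a) and a Poisson tail bound prove the estimate for small $\zeta$.

The first two estimates give $n\le\eta L$.

*Third,*
$$\sum_l|H_l-m\mu_l|\le C\sqrt\eta\,mL.\tag{5}$$
Put $b=\lceil\eta^{-1/2}\rceil$ and $k_0=\lceil\eta L(b\tau+1)\rceil$. Discard the choices in the first $(b+3)\tau$ time units. Let $D_\nu$ be the number of choices back from choice $\nu$ to the previous use of its slot, truncated at $bL$. The chosen ONU has been in the pool since choice $\nu-D_\nu+1$. If it is light, then $h\ge1+s_\nu-s_{\nu-D_\nu+1}$.

Suppose choice $\nu$ is made at $t_j$ by a wavelength $l$ that does not move. At most $k_0$ of the preceding $bL$ choices belong to wavelengths that move. The others are distinct earlier terms of $(t_j)$. Therefore
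$$h\ge\phi_l(D_\nu),\qquad\phi_l(k)=1+t_j-t_{j-(\min(k,bL)-1-k_0)^+}.$$
The function $\phi_l$ is determined by $x$, nondecreasing, and takes values in $[1,b+1]$. Furthermore,
$$\mathbb E\phi_l(D)\le\mu_l,\qquad\sum_l\mathbb E\phi_l(D)\ge N-k_0-Kq^{bL}.$$

Let $O_\nu(k)$ be the fraction of slots not used by the $k$ choices before $\nu$. For $k<bL$, it is the conditional probability that $D_\nu>k$, given the arrivals and the earlier choices. Its mean is $q^k$. Put $e_\nu=\max_{k<bL}|O_\nu(k)-q^k|$. The conditional mean of $\phi_l(D_\nu)$ is then at least $\mathbb E\phi_l(D)-be_\nu$.

The bounded differences inequality [12] and a union bound give $\mathbb Ee_\nu\to0$ as $N\to\infty$. Changing one chosen slot changes $\sum_{bL<\nu\le mL}e_\nu$ by at most $bL/K$. So this sum is at most $\eta mL$, except with probability $e^{-c(\eta)mL}$.

For a set $S$ of wavelengths, sum $\phi_l(D_\nu)$ over the retained choices of all $l\in S$. By Azuma's inequality, this sum is within $\eta mL$ of the sum of its conditional means, simultaneously for all $S$, except with probability $2^{L+1}e^{-c(\eta)mL}$. Both exceptions are negligible because $m\to\infty$ as $\lambda\to0$.

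Take for $S$ the wavelengths that do not move and have $H_l<m\mu_l$. Allowing for discarded choices, heavy ONUs and wavelengths that move, we get
$$\sum_l(m\mu_l-H_l)^+\le C\big(b\eta+e^{-cb}+b\alpha+b/m\big)mL .$$
Since $\sum_lH_l\le m\sum_l\mu_l$, this proves (5).

To conclude, use $f_l(k)=F_l(x_l+\sigma k)$ for the lower bound in (3). Add $M\eta\mathbf 1_{\{k>0\}}$ to $f_l(k)$ for the upper bound. Outside negligible events, $x_l'=x_l+\sigma\Pi_l(H_l)$ for all but $\eta\theta L$ indices, and
$$n^2/L\le\eta\sum_l\mathbf 1_{\{\Pi_l(H_l)>0\}}+\eta\theta L.$$
The integrand in $I$ is constant for all but $\eta L$ indices. By (5), $I$ is therefore within $C(M)\sqrt\eta\,\theta L$ of $\theta\sum_l\mu_l(e^{F_l(x_l+\sigma)}-1)$. Substitution in (4) gives (3). □

3.4. **Forming a platoon.** Fix a small $a>0$, and then $\sigma$ small in terms of $a$. We apply Lemma 3 with $M$ and $\delta$ depending only on $a$, $\sigma$, $\ell$ and $d$. A block is *clean* if it starts with $Z\le\zeta L$.

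We need an elementary inequality. Suppose $v_1,\dots,v_k$ decreases in steps of at least $c/L$, where $k\ge L/2$. If $p_1\le\dots\le p_k$ has mean $\tilde p$, then
$$\sum_iv_i(p_i-\tilde p)\le-\frac c8\sum_i|p_i-\tilde p|.\tag{6}$$
Indeed, the tails $\sum_{i>j}(p_i-\tilde p)$ form a concave sequence that vanishes at both ends and has maximum $\frac12\sum_i|p_i-\tilde p|$. Summation by parts gives (6).

For $0\le k<L$ put
$$w_k=\frac{Lq^k}{K(1-q^L)}-1 .$$
These numbers are bounded, sum to zero and decrease in steps of at least $c/L$. Let $\mathcal P$ be the convex hull of the permutations of $w$, and write $(p,y)=L^{-1}\sum_lp_ly_l$. For $y\in\mathbb R^L$, define a measure of dispersion and its Moreau regularization:
$$\Lambda(y)=\max_{p\in\mathcal P}(p,y),\qquad\tilde\Lambda(y)=\max_{p\in\mathcal P}\Big[(p,y)-\frac{\sqrt\sigma}2(p,p)\Big].$$
Both functions are nonnegative, convex, symmetric and invariant under common translations. Also $\Lambda-C\sqrt\sigma\le\tilde\Lambda\le\Lambda$. The maximizer $p$ for $\tilde\Lambda(y)$ is unique and is ordered like $y$. By strong concavity,
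$$\tilde\Lambda(y+z)\le\tilde\Lambda(y)+(p,z)+\frac{(z,z)}{2\sqrt\sigma}.\tag{7}$$

Let $\Phi(x)$ be the infimum of $\tilde\Lambda(y)$ over all $y\equiv x$ modulo $\mathbb Z^L$. If $y_l-y_{l'}>1$, replace these coordinates by $y_l-1$ and $y_{l'}+1$. The result is a convex combination of $y$ and a permutation of $y$, and it has smaller Euclidean norm. Repeating, we reach a vector of spread at most 1 without increasing $\tilde\Lambda$. Hence
$$\Phi(x)=\min_j\tilde\Lambda(t_j,t_{j-1},\dots,t_{j-L+1})\le C .$$
By (6), the mean distance of the phases to some point of the circle is at most $C(\Phi+\sqrt\sigma)$.

**Lemma 4.** *Put $U=\exp(-\sigma^{-3/4}L\Phi)$. In a clean block with $\Phi(x)\ge a^5$, we have $\mathbb EU(x')\ge2U(x)$.*

*Proof.* Let $\Lambda_j=L^{-1}\sum_kw_kt_{j-k}$, which equals $\Lambda(t_j,\dots,t_{j-L+1})$. Let $A_j=\mathbb Et_{j-D+1}$. By periodicity, $A_j$ differs by a constant from $\Lambda_j+L^{-1}\sum_{k<L}t_{j-k}$. The recursion $A_j=qA_{j-1}+t_j/K$ gives $t_j-A_j=(K-1)(A_j-A_{j-1})$. We obtain the key identity
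$$\mu_j-N/L=(K-1)(\Lambda_j-\Lambda_{j-1}).\tag{8}$$

Let $j$ attain the minimum in $\Phi(x)$, and let $p_k$ be the coordinate of the maximizer attached to $t_{j-k}$. The $p_k$ are bounded, nonincreasing and sum to zero. Minimality gives $\Lambda_j\le\Lambda_{j-k}+C\sqrt\sigma$ for every $k$. By (8) and summation by parts,
$$\sum_kp_k\mu_{j-k}=(K-1)\sum_{k=1}^{L-1}(p_{k-1}-p_k)(\Lambda_j-\Lambda_{j-k})\le C\sqrt\sigma\,L.\tag{9}$$
Since the $t_{j-k}$ have spread at most 1, we also have $(p,p)\ge\Phi(x)^2$.

Now index $p$ by wavelengths, and put
$$F_l(x_l+z)=-\sigma^{-3/4}\Big(p_lz+\frac{z^2}{2\sqrt\sigma}\Big),\qquad0\le z<1 .$$
By (7), $U(x')\ge U(x)\exp\sum_lF_l(x_l')$. We have $F_l(x_l+\sigma)=-\sigma^{1/4}(p_l+\sqrt\sigma/2)$. Using (9), $\mu_l\ge1$ and $e^u-1\ge u+u^2/3$ for $|u|\le1$,
$$\frac1L\sum_l\mu_l\big(e^{F_l(x_l+\sigma)}-1\big)\ge\frac{a^{10}}3\sigma^{1/2}-C\sigma^{3/4}\ge\sigma .$$
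Apply (3) with $\omega=0$ and $\delta\le\sigma/2$, and take $N$ large. □

3.5. **Keeping the platoon.** Define the circular mean $\bar x$ by $L^{-1}\sum_le^{2\pi ix_l}=Re^{2\pi i\bar x}$ with $R\ge0$, choosing $\bar x=0$ if $R=0$. Put
$$x_*=\frac1\kappa-\frac1{e^\kappa-1}\in(0,1).$$
Let $z_l$ be the representative of $x_l-\bar x$ in $[x_*-1,x_*)$. Set $\|z\|=z/x_*$ for $z\ge0$ and $\|z\|=-z/(1-x_*)$ for $z<0$. This is a tent function on the circle.

At the point $x_*$, the pull of the platoon ahead balances that of the platoon behind. The following function is made strictly concave near $x_*$, so that fluctuations supply the missing drift:
$$g(t)=a\min(1,4t/a)\exp\Big(-\frac{a^{1/4}(a-t)^++a^{3/4}(t-1+a^{3/4})^+}\sigma\Big),$$
$$\psi(z)=\frac1\sigma\int_0^{\|z\|}g(t)\,dt,\qquad\Psi(x)=\sum_l\psi(z_l),\qquad\Psi_0=\frac{a^4L}\sigma .$$
We have $g\le a$ everywhere, and
$$g\le g_-:=e^{-a^{5/4}/(2\sigma)}\text{ on }[0,a/2],\qquad g\ge g_+:=ae^{-a^{3/2}/\sigma}\text{ on }[a,1].$$
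For small $a$, the ratio $g_-/g_+$ tends to 0 with $\sigma$.

If $\Phi<a^5$, the mean of the $\|z_l\|$ is at most $Ca^5$, so $\Psi\le\Psi_0/2$.

Call a wavelength *inner* if $\|z_l\|\le2a$, and *outer* otherwise. If $\Psi\le\Psi_0$, there are at most $a^2L$ outer wavelengths, and $R\ge1-Ca^2$.

**Lemma 5.** *In a clean block with $\Psi(x)\le\Psi_0$,*
$$\mathbb Ee^{\Psi(x')}\le\max\big(e^{\Psi(x)},e^{\Psi_0/2+L}\big).$$

*Proof.* Put $g_l=g(\|z_l\|)$ and $p_l=\sigma\psi'(z_l)$, using right derivatives. Then $g_l\le|p_l|\le Cg_l$. Let $\bar p$ be the mean of the $p_l$.

If $x_l'=x_l+h_l$, the circular mean changes by
$$\frac1{2\pi RL}\sum_l\big(\sin2\pi(z_l+h_l)-\sin2\pi z_l\big)+O(n^2/L^2).$$
The derivative $\psi'$ is Lipschitz except for a downward jump at $x_*$. Taylor's inequality therefore gives $\Psi(x')-\Psi(x)\le\sum_lF_l(x_l')+\omega n^2/L$, where $\omega$ does not depend on $N$ and
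$$F_l(x_l+h)=\psi(z_l+h)-\psi(z_l)-\frac{\bar p}{2\pi\sigma R}\big(\sin2\pi(z_l+h)-\sin2\pi z_l\big).$$

Write $F_l(x_l+\sigma)=\Delta_l-\bar pk_l$ with $\Delta_l=\psi(z_l+\sigma)-\psi(z_l)$. Here $|k_l|\le2$, and $k_l=1+O(a)$ for inner $l$. Along a step of length $\sigma$, either $g(\|z\|)$ stays below $g_-$ or it varies by a factor $1+O(a^{1/4})$. Thus $|\Delta_l|\le C\min(a,g_l+g_-)$. With $v_l=\mu_l-N/L$, it follows that
$$J:=\sum_l\mu_l\big(e^{F_l(x_l+\sigma)}-1\big)\le\sum_l\big[v_lp_l+\mu_l(\Delta_l-p_l)+Cag_l\big]+Cg_-L.\tag{10}$$

Number the wavelengths by increasing $z_l$. The mean of $|z_l|$ is $O(a)$, and the law of $D$ modulo $L$ has masses at most $C/L$. The definition of $\mu_l$ gives
$$v_l=v_l^0+z_l+O(a),\qquad v_l^0=\frac{q^l}{1-q^L}-\frac{K-1}L .$$
The $v_l^0$ sum to zero and decrease in steps of order $1/L$. As $N\to\infty$, $v_1^0\to1-x_*$ and $v_L^0\to-x_*$.

*Outer wavelengths.* Their ranks are within $a^2L$ of $1$ or $L$, according to the sign of $z_l$. Hence
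$$v_lp_l=-(1-\|z_l\|)g_l+O(ag_l).$$
Since $\psi$ is concave on the arc $\|z\|\ge a$, we have $\Delta_l\le p_l$. If $1-\|z_l\|\le a^{3/4}/2$, then $\psi''\le-ca^{3/4}g_l/\sigma^2$ along the step, so $\Delta_l-p_l\le-ca^{3/4}g_l$. In every case the bracket in (10) is at most $-ca^{3/4}g_l$.

*Inner wavelengths.* Here $v_l=v_l^0+O(a)$ and $\Delta_l-p_l\le Ca^{1/4}g_l+Cg_-$. Their ranks are consecutive, and $p_l$ is nondecreasing along them. Let $\tilde p$ be the mean of $p_l$ over inner $l$.

We have $\sum_l\sin2\pi z_l=0$, and the outer terms contribute at most $a^2L$ in absolute value. So at least $cL$ inner wavelengths satisfy $z_l\le x_*a/2$, and hence $p_l\le Cg_-$. Likewise, at least $cL$ of them satisfy $p_l\ge-Cg_-$. Therefore
$$\sum_{\rm inner}g_l\le C\sum_{\rm inner}|p_l-\tilde p|+Cg_-L .$$
Also $|\sum_{\rm inner}v_l^0|\le Ca^2L$. By (6), the inner brackets in (10) sum to at most $-c\sum_{\rm inner}g_l+Cg_-L$ when $a$ is small.

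Altogether,
$$J\le-ca^{3/4}\sum_lg_l+Cg_-L .$$
Now $\psi\le1$ where $\|z\|\le a$, and $\psi\le a/\sigma$ everywhere. If $\Psi\ge\Psi_0/2$, at least $a^3L/4$ wavelengths therefore have $g_l\ge g_+$. For small $a$ and then small $\sigma$, this gives $J\le-a^4g_+L$. Otherwise $J\le L$. Apply (3) with $\delta\le a^4g_+$. □

3.6. **Proof of Theorem 1.** By Lemma 2(b), we may assume that the blocks that are not clean have upper rate at most $e^{-\Psi_0}$.

A *locked period* begins at a block boundary where $\Phi<a^5$. It ends at the first later boundary where $\Psi>\Psi_0$. Blocks outside these periods are *unlocked*.

The variable $\min(e^{\Psi-\Psi_0},1)$ increases by at least $1/2$ over each complete locked period. By Lemma 5, its expected increment in a clean locked block is at most $e^{L-\Psi_0/2}$. Hence the ends of locked periods have upper rate at most $4e^{L-\Psi_0/2}$.

The variable $U$ lies in $[0,1]$, so it increases by at most 1 over each unlocked period. By Lemma 4, its expected increment in a clean unlocked block is at least $\exp(-C\sigma^{-3/4}L)$. Consequently, for small $\sigma$,
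$$\langle\text{unlocked}\rangle\le6\exp\Big(C\sigma^{-3/4}L+L-\frac{a^4L}{2\sigma}\Big)\le e^{-L}.\tag{11}$$
In a clean locked block, at most $a^2L$ wavelengths move, except with probability $e^{-L}$. All but $2a^2L$ phases then stay within $2a$ of $\bar x$. This proves (i).

For (ii), consider a heavy ONU in such a block, and take $4a$ smaller than the distance from $d$ to $\mathbb Z$. Call the intervals $\bar x+k+[-2a,2a]$, $k\in\mathbb Z$, *passages*. A choice is *stray* if its wavelength was outer at the start of the block or has already moved. On the event just described, there are at most $2a^2L$ stray choices per unit time. Away from the ends of the block, each passage contains $(1+O(a^2))L$ choices.

Let $V\le m$ count the visits to our ONU with grant $d$ in the block. Its other grants are zero. After the $j$th such visit, let $D_j$ be the number of choices needed to select it again. Let $T_j\le\tau(2+D_j/L)$ be the time between the starts of these two visits. The $D_j$ extend to an i.i.d. sequence with the law of $D$.

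A visit that is not stray starts in a passage and ends strictly between two passages. Suppose also that $D_j\le L/a$, that $D_j/L$ is at distance more than $Ca$ from $\mathbb Z$, and that the visit is at least $C/a$ from the ends of the block. The ONU is then selected in the $\lceil D_j/L\rceil$th passage after its release. Thus
$$T_j=Y_j+O(a),\qquad Y_j=\lceil1+d\rceil-1+\lceil D_j/L\rceil .$$
As $N\to\infty$,
$$\mathbb EY_j=\lceil1+d\rceil+\frac{q^L}{1-q^L}\longrightarrow\frac d{r_{\rm syn}} .$$

A stray choice selects our ONU with probability at most $1/K$. So, for large $m$ and $N$, the expected number of $j\le V$ violating any of the above conditions is at most $Cam$. By Cauchy–Schwarz,
$$\mathbb E\sum_{j\le V}|T_j-Y_j|\le C\sqrt a\,m .$$
We always have $\sum_{j<V}T_j\le m$. If the ONU is full, then $\sum_{j\le V}T_j$ is at least $m$ minus the time until its first visit, which has bounded mean. Finally, $\mathbb E\max_{v\le m}|\sum_{j\le v}(Y_j-\mathbb EY_j)|\le C\sqrt m$. Since $G_i=dV$,
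$$\mathbb E(G_i/m-r_{\rm syn})^+\le C\sqrt a,\qquad\mathbb E(r_{\rm syn}-G_i/m)^+\mathbf 1_{\{i\text{ full}\}}\le C\sqrt a .$$

By (11), the corresponding upper rates are also at most $C\sqrt a$. Choose $a$ with $C\sqrt a<\varepsilon$. The first bound gives instability when $\rho_i>r_{\rm syn}+\varepsilon$. The second, with Lemmas 1 and 2, gives the stability statement. □

## 4. CAPACITY WITH BURSTY TRAFFIC

4.1. **Validity of the mean field formula.** The ONUs now belong to classes $j=1,\dots,J$, whose proportions tend to $\alpha_j>0$. Class $j$ has grant limit $d_j$ and load $\rho_j>0$.

The work received by ONU $i$ up to time $t$ is $BA_i(t/B)$. The $A_i$ are independent, and their laws depend only on the class. Each is the cumulative mark of a stationary mixing marked point process of finite intensity. No mixing rate or second moment is assumed. The parameter $B$ scales the bursts without changing the loads.

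Assume $\bar\rho=\sum_j\alpha_j\rho_j<\ell$, and put
$$y_*=\frac{1-\ell}{\ell-\bar\rho},\qquad\varphi_j(y)=\frac{d_j}{1+d_j+y}.$$
The limit of (1) is the condition $\rho_j<\varphi_j(y_*)$.

**Theorem 2.** *If $\rho_j<\varphi_j(y_*)$ for all $j$, the network is stable whenever $B$ and $N$ are both large enough. If $\rho_j>\varphi_j(y_*)$ for some $j$, it is unstable whenever $B$ and $N$ are both large enough.*

4.2. **Local equilibrium.** Consider a window of length $T$, and condition on all traffic and on the past. A full ONU of class $j$ has *type* $j$. All other ONUs have type 0. An ONU of type 0 is *empty* if it has no backlog and no arrival in the window, and *irregular* otherwise.

Let $a_j$ be the fraction of ONUs of type $j$. Put $\tau_0=1$ and $\tau_j=1+d_j$. Define $y(a)\in[1/\kappa,\tau/\kappa]$ as the solution of either of the equivalent equations
$$\sum_{j\ge0}\frac{a_jy}{\tau_j+y}=1-\ell,\qquad\sum_{j\ge1}a_j\varphi_j(y)=\ell-\frac{1-\ell}y.\tag{12}$$

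**Lemma 6.** *For every $\epsilon>0$ there are $T>2\tau$ and $\eta>0$ such that the following holds for large $N$. If at most $\eta N$ ONUs are irregular and $a_j\ge\epsilon$, then every full ONU $i$ of class $j$ satisfies*
$$\mathbb E|G_i/T-\varphi_j(y(a))|\le\epsilon .$$

*Proof. Step 1.* Consider first the *pure* system, in which every new visit to type $j$ lasts $\tau_j$. Take $T_0=R^4$ with $R$ a large integer. The first $n=T_0L$ choices cover $[0,T_0)$. At choice $\nu$, let $b_\nu$ be the type released, $f_\nu$ the distribution of types in the pool, and $e_\nu$ the type chosen. A path has probability $\prod_\nu f_\nu(e_\nu)$.

Let $k_\nu$ be the vector of type counts in the pool just after choice $\nu$, and $k_\nu!$ the product of the factorials of its coordinates. The corresponding product just before the choice equals both $k_\nu!\,Kf_\nu(e_\nu)$ and $k_{\nu-1}!\,Kf_\nu(b_\nu)$. Hence
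$$\prod_\nu f_\nu(e_\nu)=\frac{k_0!}{k_n!}\prod_\nu f_\nu(b_\nu)\le(J+1)^K\prod_\nu f_\nu(b_\nu).\tag{13}$$

The *record* after a choice lists, for each wavelength, the type it attends and the number of times it has chosen each type. There are at most $e^{CL\log T_0}$ final records, where $C$ may now depend on $J$.

The record after choice $\nu$ determines the start times of the current visits of the wavelengths that have made a choice. It therefore determines which wavelength made choice $\nu$, and it determines $e_\nu$ and $f_\nu$. Together with $b_\nu$, it determines the previous record. For a fixed final record, the weights $\prod_\nu f_\nu(b_\nu)$ are thus probabilities of distinct paths of a backward chain that draws $b_\nu$ from $f_\nu$. This chain is stopped if it reaches an impossible record.

Split the choices into $L$ groups of $T_0$ consecutive choices, and put
$$S=\sum_{\rm groups}\Big|\sum_{\nu\in{\rm group}}\big(\mathbf 1_{\{b_\nu=j\}}-f_\nu(j)\big)\Big| .$$
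Apply Hoeffding's lemma to the backward chain. Sum over the $2^L$ sign patterns and over the final records, and use (13). For $u>0$ this gives
$$\mathbb Ee^{uS}\le\exp\big(CL\log T_0+u^2n/8\big).$$
Hence $\mathbb ES\le CL\sqrt{T_0\log T_0}$. The same bound holds with $e_\nu$ in place of $b_\nu$, by Hoeffding's lemma in forward time.

The pool gains the released types and loses the chosen ones. So the total variation of $f$ along the group boundaries has mean at most $C\sqrt{T_0\log T_0}$. Within a group, $f$ varies by $O(T_0/K)$.

Cut $[0,T_0)$ into intervals of length $R$. The oscillation of $f$ on an interval is then $o(1)$. In this step, $o(1)$ denotes an error whose mean absolute value, averaged over the intervals, vanishes as $N\to\infty$ and then $R\to\infty$. The convergence is uniform in $a$ and in the initial state.

Suppose an interval contains $V$ choices, $V_j$ of them of type $j$, and let $f$ be one of its pool distributions. A martingale variance bound gives $V_j=f(j)V+o(1)RN$. Integrating the number of attended ONUs of type $j$ gives
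$$\tau_jV_j=R\big(a_jN-Kf(j)\big)+o(1)RN .$$
The number $y=KR/V$ lies in a fixed compact subset of $(0,\infty)$. The two relations yield $Kf(j)/N=a_jy/(\tau_j+y)+o(1)$. Summing over $j$ shows that $y=y(a)+o(1)$. The expected number of visits to type $j$ in $[0,T_0)$ is therefore
$$T_0N\Big(\frac{a_j}{\tau_j+y(a)}+o(1)\Big).\tag{14}$$

*Step 2.* Couple the real and pure systems. A wavelength is *spoiled* once it chooses an irregular ONU, or chooses different types in the two systems. Unspoiled wavelengths choose at the same times in both.

If $s$ wavelengths are spoiled, the pool counts differ by $O(s)$. The next choice of an unspoiled wavelength can thus be coupled so that it spoils with probability at most $C(s+\eta N)/K$. There are at most $T_0L$ such choices, so $\mathbb Es\le\eta Ne^{CT_0}$. For small $\eta$, (14) holds in the real system too.

*Step 3.* Two full ONUs of the same class are exchangeable from the first choice at which both are in the pool. Whenever one is released, it remains unchosen for the next $\tau$ time units with probability at least $q^{L(\tau+1)}\ge c$. In that case the two meet in the pool. Their meeting time thus has bounded mean, and their expected numbers of visits differ by $O(1)$.

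By (14) and $a_j\ge\epsilon$, the expected grant to ONU $i$ in $[0,T_0)$ is within $\epsilon T_0/2$ of $T_0\varphi_j(y(a))$ when $R$ and then $N$ are large. Take $T$ to be a large multiple of $T_0$. Apply this estimate conditionally in each subwindow, keeping the types fixed. A martingale variance bound completes the proof. □

4.3. **Proof of Theorem 2.** From now on, $o(1)$ denotes a deterministic bound that vanishes as $B,N\to\infty$ and then $\epsilon\to0$. The sources are independent and mixing, so they are jointly ergodic when sampled along the windows.

We first check that Lemma 6 applies to most windows. The number of arrivals per window at an ONU has upper rate $O(T/B)$. Between two arrivals, at most $T/d_j+2$ visits can find a backlog in $(0,T+d_j)$. Each window contains a visit to the ONU with conditional probability at least $c$. Hence each ONU is irregular with upper rate at most $C(T)/B$. The windows with more than $\eta N$ irregular ONUs have upper rate at most $C(T)/(\eta B)$.

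Next, choose $v>0$ such that every $A_i$ has, with positive probability, a jump of size at least $3v$ in an interval of length $v$. For large $B$, the corresponding event just before a window makes the ONU full. These events are independent across ONUs. By Chebyshev's inequality and ergodicity, for small $\epsilon$ the windows with $\min_{j\ge1}a_j<\epsilon$ have upper rate $O(1/N)$.

Let $y_k$ be the value of $y(a)$ in window $k$. Lemma 6 now gives, for every ONU $i$ of class $j$,
$$\big\langle\,|G_i(k)/T-\varphi_j(y_k)\mathbf 1_{\{i\text{ full}\}}|\,\big\rangle=o(1).\tag{15}$$

*Stability.* Call $y$ *admissible* if $\langle y_k>y\rangle=o(1)$. The value $\tau/\kappa$ is admissible. For admissible $y$, (15) shows that
$$X_i(k)=\big(\varphi_j(y)-G_i(k)/T\big)^+\mathbf 1_{\{i\text{ not empty}\}}$$
has upper rate $o(1)$.

Fix $0<r_j<\varphi_j(y)$, and put $\gamma=\varphi_j(y)-r_j$. Let $E_i(k)$ be the event that, for some $u<kT$, the work arriving at $i$ in $[u,kT)$ exceeds $r_j(kT-u)$. Here the input is extended to negative times by stationarity. If $\rho_j<r_j$, this is the event that the stationary queue of rate $r_j$ is busy, which has probability $\rho_j/r_j$ [4]. So $\mathbb P(E_i(k))\le\rho_j/r_j$ in all cases.

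Suppose $i$ is full in window $k$ and $E_i(k)$ fails. Let $k'$ be the last earlier window in which it is not full. The backlog has increased since the start of window $k'$, and $i$ is not empty in windows $k',\dots,k-1$. Therefore
$$X_i(k')+\dots+X_i(k-1)\ge\gamma(k-k').$$
When $\langle X_i\rangle<\gamma$, this forces $k-k'=o(k)$. Cover all such $k$ greedily from the right by disjoint intervals $(k',k]$, as in the Hardy–Littlewood maximal inequality. Their upper rate is at most $\langle X_i\rangle/\gamma=o(1)$.

The events $E_i(k)$ are independent over $i$. By Chebyshev's and Markov's inequalities, for every $y''>y$ we obtain
$$a_j\le\alpha_j\rho_j/\varphi_j(y'')\qquad(j\ge1)\tag{16}$$
outside windows of upper rate $o(1)$.

Let $y_\infty$ be the infimum of the admissible values, and suppose $y_\infty>y_*$. Then $\bar\rho<\ell-(1-\ell)/y_\infty$. We can thus choose $y'<y_\infty<y<y''$ so close together that
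$$\sum_j\alpha_j\rho_j\frac{\varphi_j(y')}{\varphi_j(y'')}<\ell-\frac{1-\ell}{y'} .$$
By (12), every window satisfying (16) has $y_k<y'$. So $y'$ is admissible, a contradiction.

Every $y>y_*$ is therefore admissible. Choose one with $\rho_j<\varphi_j(y)$ for all $j$, and apply Lemma 1.

*Instability.* Put $z_k=\ell-(1-\ell)/y_k$, and let $\bar z_n$ be its average over the first $n$ windows. The function $h(z)=\varphi_j\big((1-\ell)/(\ell-z)\big)$ is concave and decreasing. Choose $z_0<\bar\rho$ with $h(z_0)<\rho_j$.

By (12) and (15), for large $n$ the total work granted in these windows is at most $nTN(\bar z_n+o(1))$. By Jensen's inequality, an ONU of class $j$ is granted at most $nT(h(\bar z_n)+o(1))$. If $\bar z_n\le z_0$, the first bound leaves a backlog linear in $n$. If $\bar z_n>z_0$, the second does. □

## 5. CAPACITY WITH GENERAL TRAFFIC

5.1. **The loads do not determine stability.**

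**Corollary 1.** *Let $L/N\to1/2$. There are a common grant limit and two classes of ONUs, with fixed positive proportions and fixed loads, such that for all large $N$ condition (1) holds and the network is unstable with Poisson packet arrivals. With Poisson arrivals of large batches of the same packets, at the same loads, it is stable.*

*There are also such parameters for which (1) fails, and the network is stable with single packets and unstable with large batches.*

*Proof.* Here $\kappa=1$. To three decimals, the two capacities are:

| $d$ | $r_{\rm syn}$ | $r_{\rm mf}$ |
|---|---|---|
| 1.1 | 0.307 | 0.355 |
| 0.9 | 0.349 | 0.310 |

Give the heavy ONUs Poisson traffic of load $0.33$. Apply Theorem 1 with $\varepsilon=0.01$ and a small positive proportion of heavy ONUs. Take $\lambda\sigma$ and $\alpha$ small enough that the limit of the right side of (1) is within $0.01$ of $r_{\rm mf}$. For integer $B$, the scaling in Theorem 2 replaces packets by batches of $B$ packets. The two rows give the two statements. □

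5.2. **A guarantee for all traffic.**

**Proposition 1.** *For any $N>L$ and any traffic with long run rates, the network is stable if*
$$\rho_i\Big(1+\frac1{d_i}\Big)+\frac1L\Big(\rho+\frac{N\rho_i}{d_i}\Big)<1\qquad\text{for all }i.\tag{17}$$

*Proof.* Consider an interval of length $u$ in $[0,t]$ throughout which $W_i\ge d_i$. Let $v$ be the number of visits to $i$ in it, and $G$ the total work granted to all ONUs. A vacation of $i$ overlaps at most $D+L-1$ visits, a number with mean $N$. Counting wavelength time during these vacations and using the strong law,
$$L\big(u-v(1+d_i)\big)\le Nv+G+o(t).$$
Put $c_i=(1+d_i+N/L)/d_i$. In any fluid limit, this inequality and (17) show that $c_i\bar W_i+\sum_k\bar W_k/L$ decreases while $\bar W_i>0$. Hence $\max_ic_i\bar W_i+\sum_k\bar W_k/L$ has negative derivative at almost every time when it is positive. Fluid limits are Lipschitz and start at zero, so they vanish identically. □

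The natural conditions (9) and (28) of [1] require each of the two terms in (17) separately to be below 1. With a common grant limit, (1) implies both. Indeed, the most loaded ONU satisfies $N-\rho\ge N(1-\rho_i)$.

Thus, with a common grant limit, half of any load vector allowed by (1) is stable for all traffic. The ratio $r_{\rm syn}/r_{\rm mf}$ tends to $1/2$ as $d\to0$ and $\ell\to1$. By Theorem 1, no larger universal fraction is possible, even for independent Poisson sources in large networks.

## 6. CONCLUSIONS

With tunable transmitters and random polling, traffic capacity depends on more than the loads, however large the network. Large independent bursts yield the mean field formula. Light streams of short packets synchronize the wavelengths and yield a different formula, which drops abruptly each time the grant limit passes a multiple of the overhead.

The synchronized regime requires the variable part of most visits to be small compared with the constant part. This does not imply low utilization. If every ONU also has a permanently saturated queue with a common grant limit, that grant is part of the constant [2, Section 4.3].

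The thresholds in our proofs are not numerically useful, and we have not located the transition between the two regimes. Periodic polling, several transmitters per ONU and reporting delays also remain to be analyzed.

## REFERENCES

[1] N. Antunes, C. Fricker, Ph. Robert and J. Roberts. Upstream traffic capacity of a WDM EPON under online GATE-driven scheduling. arXiv:1002.2384, 2010.

[2] N. Antunes, C. Fricker, Ph. Robert and J. Roberts. Traffic capacity of large WDM passive optical networks. arXiv:1002.2385, 2010.

[3] N. Antunes, C. Fricker and J. Roberts. Stability of multi-server polling system with server limits. *Queueing Systems* 68, 2011.

[4] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*. Springer, 2nd edition, 2003.

[5] C. Bordenave, D. McDonald and A. Proutiere. Asymptotic stability region of slotted-Aloha. arXiv:0809.5023, 2008.

[6] A. Brandt and M. Brandt. On the stability of the multi-queue multi-server processor sharing with limited service. *Queueing Systems* 56:1–8, 2007.

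[7] N. Chernova, S. Foss and B. Kim. A polling system whose stability region depends on a whole distribution of service times. arXiv:1205.6234, 2012.

[8] D. Down. On the stability of polling models with multiple servers. *J. Appl. Probab.* 35:925–935, 1998.

[9] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[10] C. Fricker and M. R. Jaibi. Stability of multi-server polling models. INRIA Research Report 3347, 1998.

[11] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[13] R. J. T. Morris and Y. T. Wang. Some results for multi-queue systems with multiple cyclic servers. In *Performance of Computer-Communication Systems*, North-Holland, 1984.

[14] G. F. Newell and R. B. Potts. Maintaining a bus schedule. *Proc. Australian Road Research Board* 2, 1964.

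[15] A. Rybko, S. Shlosman and A. Vladimirov. Spontaneous resonances and the coherent states of the queuing networks. arXiv:0708.3073, 2007.
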